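# A tail analysis of the random price of anarchy in atomic congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random price of anarchy (PoA) of a mixed Nash equilibrium is its realized total cost divided by the optimum. We determine how heavy its tail can be in atomic congestion games whose costs are polynomials of degree at most $\beta$ with non-negative coefficients. As $t\to\infty$, the worst-case probability that the random PoA reaches $t$ is
$$\exp\Big(-(1+o(1))\,(t/\gamma^*)^{1/\beta}\,\frac{\ln t}{\beta}\Big).$$
For unweighted games, $\gamma^*$ is the classical worst-case PoA. For weighted games, we characterize $\gamma^*$ by a variational formula, though not in closed form. We also prove a sharp concentration bound that does not depend on the network. If no agent bears more than a fraction $\delta$ of the expected total cost, then the total cost reaches $1+s$ times its mean with worst-case probability $k^{-(1+o(1))k}$. Here $s$ is bounded away from $0$ and $k=\max\{s^{1/\beta},(s/\delta)^{1/(\beta+1)}\}\to\infty$. In contrast, correlated equilibria of weighted games have the worst-case tail $(\kappa+o(1))/t$, with an explicit constant $\kappa$.

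**Keywords:** atomic congestion games, mixed Nash and correlated equilibria, random price of anarchy, large deviations

## 1 Introduction

The price of anarchy (PoA, [12]) compares the cost of an equilibrium with that of a social optimum. For atomic congestion games with non-negative polynomial coefficients, its worst-case value is known exactly [1]. This value is the same for pure, mixed and correlated equilibria [3, 16].

For randomized equilibria, these are statements about an *expectation*. A network operator, however, faces one realization of the users' choices at a time. Wu, Möhring, Ren and Xu [19] therefore introduced the *random PoA*, the realized total cost of a mixed Nash equilibrium divided by the optimum. They showed that it is close to $1$ with high probability in a fixed, heavily loaded network with relatively small users and costs of a common degree.

This suggests a worst-case question. *Over all games and all equilibria, how likely can it be that a single play costs $t$ times the optimum?* The classical results give the bound $O(1/t)$ by Markov's inequality, and we know of no better bound that is independent of the game. A player may use arbitrarily many resources, demands may live on arbitrarily many scales, and no law of large numbers need hold on any resource.

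### 1.1 Our contribution

We answer the question asymptotically for polynomial costs of degree at most $\beta$ with non-negative coefficients.

We first compare the total cost with its mean. The relevant parameter is the largest share $\delta$ of the expected total cost borne by one agent. Put $k=\max\{s^{1/\beta},(s/\delta)^{1/(\beta+1)}\}$. For $s$ bounded away from $0$ and $k\to\infty$, a relative excess of $s$ has worst-case probability $k^{-(1+o(1))k}$, see Theorem 3.1. The reason is that, outside a very unlikely event, the excess is accounted for by the cost that a small group of agents causes on its own.

We then turn to the random PoA. For small shares, it exceeds the classical worst-case PoA by a fixed factor $1+s$ with the same worst-case probability, see Theorem 3.2. Without a restriction on the shares, Theorem 3.3 gives the tail stated in the abstract. Equivalently, the best guarantee that holds with probability $1-\epsilon$ in every mixed Nash equilibrium is
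$$(1+o(1))\,\gamma^*\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)^{\beta}\qquad(\epsilon\to0).$$
For affine costs, $\gamma^*=5/2$ in unweighted games and $2.55<\gamma^*<2.62$ in weighted games.

Finally, these guarantees fail under correlation. For correlated and coarse correlated equilibria of weighted games, the worst-case tail is $(\kappa+o(1))/t$, see Theorem 3.4. So every moment of the random PoA is uniformly bounded over mixed Nash equilibria, while the second moment is already unbounded over correlated equilibria.

Our upper bounds allow arbitrary strategy sets, and so they cover networks. The lower bound of Theorem 3.1 is attained in networks. The other lower bounds are stated for general congestion games.

### 1.2 Related work

#### 1.2.1 Worst-case bounds on the expected cost

Awerbuch et al. [2] and Christodoulou and Koutsoupias [6] determined the PoA for affine costs, and Aland et al. [1] did so for every degree. Roughgarden [16] and Bhawalkar et al. [3] showed that such bounds extend to coarse correlated equilibria. Our proof of Theorem 3.4 starts from their smoothness argument, and its lower bound adapts the familiar chain of geometrically growing demands, see, e.g., [3].

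#### 1.2.2 Probabilistic bounds on the price of anarchy

The closest work is [19]. For a fixed network with costs of a common degree, total demand $T$ and maximum individual demand $d_{max}$, it bounds the random PoA by $1+O(1/T)+O((d_{max}/T)^{1/6})$ with probability $1-O((d_{max}/T)^{1/3})$. The constants depend on the network and the coefficients. Cominetti et al. [7] proved convergence in distribution of equilibrium loads on a fixed set of resources. Lacker and Ramanan [13] obtained large deviation bounds for the PoA of *pure* equilibria when many agents draw random types in a fixed model.

These results describe limits within one model, whereas our bounds are uniform over all games. Piliouras et al. [15] studied a different issue, the effect of the players' risk attitudes on the PoA.

#### 1.2.3 Upper tails and localization

Small dense clusters are known to govern several upper tails in random graphs. Examples are edge counts of geometric graphs [5], star counts [17] and clique counts [9]. Our lower bounds plant such a cluster inside an exact equilibrium.

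From the deletion method of Janson and Ruciński [11] and from Warnke [18], we borrow the idea of passing to a best subconfiguration with small influences. We analyze it with Maurer's inequality [14]. In our setting there is no underlying geometry or symmetry. The only structure available is that each agent is indifferent among the strategies in its support.

### 1.3 Outline of the paper

Section 2 fixes the model. Section 3 presents the results and the two lemmas behind them, and Section 4 concludes. Detailed proofs are in the Appendix.

## 2 Model and Preliminaries

### 2.1 Atomic congestion games

Fix an integer $\beta\ge1$ and put $q:=\beta+1$. A game $\Gamma$ has the following components.

- **(G1)** A finite set $A$ of resources, or arcs.
- **(G2)** A finite non-empty set $\mathcal U$ of agents. Agent $i$ has an unsplittable demand $d_i>0$ and a non-empty set of strategies, each a non-empty subset of $A$.
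- **(G3)** Non-zero cost functions $\tau_a(x)=\sum_{b=0}^{\beta}\eta_{a,b}x^b$ with all $\eta_{a,b}\ge0$.

We denote the class of all these *weighted* games by $\mathcal G_{\rm w}$. The subclass of *unweighted* games, in which all demands are equal, is $\mathcal G_{\rm un}$.

A profile $(p_i)$ induces the loads $f_a=\sum_{i:\,a\in p_i}d_i$, the individual costs $C_i=d_i\sum_{a\in p_i}\tau_a(f_a)$ and the total cost $C=\sum_iC_i$. The minimum total cost is $C^*=C^*(\Gamma)>0$.

### 2.2 Equilibria

In a *mixed Nash equilibrium* (NE) $\Pi$, the agents draw strategies $P_i$ independently, and each uses only strategies of minimum expected cost. Writing $c_i:=\mathbb E\,C_i$, we thus have
$$\mathbb E[C_i\mid P_i]=c_i.\tag{2.1}$$
The *maximum share* of $\Pi$ is $\max_ic_i/\mathbb E\,C$.

A distribution over profiles is a *correlated equilibrium* if no agent gains in expectation by deviating after seeing its own strategy. It is a *coarse correlated equilibrium* if no agent gains by committing to a fixed strategy in advance. Every correlated equilibrium is coarse correlated.

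### 2.3 The price of anarchy

Following [19], the *random PoA* of an equilibrium is the random variable $\rho:=C/C^*\ge1$. Its worst-case expectation is known.

**Lemma 2.1** ([1]). *Let $\Phi>0$ solve $\Phi^q=(1+\Phi)^\beta$, and let $j=\lfloor\Phi\rfloor$. The supremum $\gamma(\mathcal G)$ of $\mathbb E\rho$ over all mixed NE of games in $\mathcal G$ is*
$$\gamma(\mathcal G_{\rm w})=\Phi^{q},\qquad \gamma(\mathcal G_{\rm un})=\frac{(j+1)^{2\beta+1}-j^{q}(j+2)^\beta}{(j+1)^{q}-(j+2)^\beta+(j+1)^\beta-j^{q}}.$$
*Both suprema are unchanged when taken over pure NE only.*

We study the worst-case tail
$$\Psi_{\mathcal G}(t,\delta):=\sup\ \mathbb P(\rho\ge t),$$
where the supremum ranges over all games in $\mathcal G$ and all their mixed NE with maximum share at most $\delta$. The choice $\delta=1$ imposes no restriction.

For $s>0$ and $\delta\in(0,1]$, put
$$k:=\max\{s^{1/\beta},(s/\delta)^{1/q}\},\qquad\text{so that}\qquad s=\min\{k^\beta,\ \delta k^q\}.\tag{2.2}$$
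Throughout, $s\ge s_0$ for an arbitrary fixed $s_0>0$. Asymptotic notation in statements involving $k$ refers to $k\to\infty$. It is uniform in $s$, $\delta$, the game and the equilibrium. It may depend on $\beta$, $s_0$ and anything else declared fixed.

## 3 Tail bounds for the random PoA in atomic congestion games

### 3.1 Concentration of the total cost

**Theorem 3.1.** *Taking the supremum over all weighted games and all mixed NE with maximum share at most $\delta$, we have*
$$\sup\ \mathbb P\big(C\ge(1+s)\,\mathbb E\,C\big)=\exp\big(-(1+o(1))\,k\ln k\big)$$
*for $s\ge s_0$ and $k\to\infty$. The same holds for the supremum over unweighted network games.*

The extremal event is that about $k$ agents meet on a resource that is usually empty. The following notion describes such meetings.

**Definition 3.1** (Pile-ups). Consider a mixed NE with expected costs $c_i$. A *pile-up* consists of a non-empty set $H$ of agents, a finite set $B$ of new resources with costs $\eta_ax^\beta$, and sets $B_i\subseteq B$ such that
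$$d_i^q\sum_{a\in B_i}\eta_a\le c_i\qquad\forall i\in H.$$
Its *cost* is $K:=\sum_{a\in B}\eta_a\big(\sum_{i\in H:\,a\in B_i}d_i\big)^q$.

So each agent of $H$ can afford $B_i$ when alone, and $K$ is the total cost when all of them come. The inequalities of Minkowski and Hölder give
$$K\le\Big(\sum_{i\in H}c_i^{1/q}\Big)^q\le\min\Big\{|H|^\beta\,\mathbb E\,C,\ \ |H|^q\max_ic_i\Big\}.\tag{3.1}$$

For a set $H$ of agents, let
$$K_H:=\sum_{a\in A}\eta_{a,\beta}\Big(\sum_{i\in H:\,a\in P_i}d_i\Big)^q$$
be the top-degree cost that $H$ would cause without the other agents. By (2.1), every realization of $K_H$ with $H\neq\emptyset$ is the cost of a pile-up. Our main lemma says that these costs account for the whole upper tail. We prove it in Appendices A.2–A.3.

**Lemma 3.1** (Localization). *Fix $\lambda,\epsilon>0$. Every mixed NE with $\mathbb E\,C\le1$ and $\max_ic_i\le\delta$ satisfies*
$$\mathbb P\Big(C\ge\mathbb E\,C+\max_{|H|\le\lambda k}K_H+\epsilon s\Big)\le\exp\big(-(\lambda-o(1))\,k\ln k\big).$$

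The upper bound of Theorem 3.1 follows at once. Scale the costs so that $\mathbb E\,C=1$, and take $\lambda=1-\epsilon$ with $\epsilon\in(0,1)$ arbitrary. Then (2.2) and (3.1) give $K_H\le(1-\epsilon)s$ whenever $|H|\le\lambda k$.

Conversely, every pile-up can be planted in an exact equilibrium.

**Lemma 3.2** (Planting). *Fix a game $\Gamma_0$, a mixed NE $\Pi_0$, a pile-up with agent set $H$ and cost $K$, and $\epsilon\in(0,1)$. There are a constant $M$ and, for every $m\ge1$, a game $\Gamma_m$ with a mixed NE $\Pi_m$ such that the following hold.*

*a) The agents of $\Gamma_m$ are $m$ copies of those of $\Gamma_0$, with unchanged demands and expected costs.*

*b) $C^*(\Gamma_m)\le m\,C^*(\Gamma_0)+M$.*

*c) For each integer $1\le n\le m$, we have $C\ge(1-\epsilon)Kn^q$ with probability at least $(Mn)^{-n|H|}$. If $\Pi_0$ is pure with total cost $C_0$, then $(m-n|H|)\,C_0$ may be added to this bound on $C$.*

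We prove Lemma 3.2 in Appendix A.4 and deduce the lower bound of Theorem 3.1 in Appendix A.5.

### 3.2 The worst-case tail for mixed Nash equilibria

Since $\mathbb E\,C\le\gamma(\mathcal G)\,C^*$, Theorem 3.1 yields the upper bound of the next theorem. For its tightness, a single equilibrium must have both a nearly worst mean and a nearly worst tail. Appendix A.5 constructs such equilibria.

**Theorem 3.2.** *Let $\mathcal G\in\{\mathcal G_{\rm un},\mathcal G_{\rm w}\}$, $s\ge s_0$ and $k\to\infty$. Then*
$$\Psi_{\mathcal G}\big((1+s)\gamma(\mathcal G),\,\delta\big)\le\exp\big(-(1+o(1))\,k\ln k\big).$$
*Equality holds for $\mathcal G_{\rm un}$. It holds for $\mathcal G_{\rm w}$ if $\delta k\to0$, and so in particular if $s$ is fixed and $\delta\to0$.*

When the shares are unrestricted, the agents that meet may bear most of the equilibrium cost. Their demands then affect both the mean and the cost of the meeting. This is captured by
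$$\gamma^*(\mathcal G):=\sup\frac{K}{|H|^\beta\,C^*},\tag{3.2}$$
where the supremum ranges over all pile-ups of all mixed NE of games in $\mathcal G$.

**Theorem 3.3.** *For $\mathcal G\in\{\mathcal G_{\rm un},\mathcal G_{\rm w}\}$ and $t\to\infty$,*
$$\Psi_{\mathcal G}(t,1)=\exp\Big(-(1+o(1))\Big(\frac{t}{\gamma^*(\mathcal G)}\Big)^{1/\beta}\frac{\ln t}{\beta}\Big).$$
*Moreover, $\gamma^*(\mathcal G_{\rm un})=\gamma(\mathcal G_{\rm un})\le\gamma^*(\mathcal G_{\rm w})\le\gamma(\mathcal G_{\rm w})$.*

The proof is in Appendix A.6. For affine costs, weighted games have a strictly heavier worst-case tail than unweighted games.

**Example 3.1.** Let $\beta=1$. Take $45$ light agents $i$ with demand $4$ and $56$ heavy agents $j\in\mathbb Z_{56}$ with demand $5$. Every pair $(i,j)$ has two resources $a_{ij},a'_{ij}$ with cost function $x$.

- Agent $i$ chooses between $\{a'_{ij}:\text{all }j\}$ and $\{a_{ij}:\text{all }j\}$.
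- Agent $j$ chooses between $\{a_{ij},a'_{ij}:\text{all }i\}$ and $\{a'_{i,j+1}:\text{all }i\}$.

The first choices put load $5$ on each $a_{ij}$ and load $9$ on each $a'_{ij}$. Every agent is then indifferent, so this is a pure NE. Its individual costs are $4\cdot56\cdot9=126\cdot4^2$ and $5\cdot45\cdot14=126\cdot5^2$. The second choices show that $C^*\le2520\cdot41$.

All $101$ agents, with total demand $460$, form a pile-up on one resource with cost function $126x$. Hence
$$\gamma^*(\mathcal G_{\rm w})\ge\frac{126\cdot460^2}{101\cdot2520\cdot41}>2.55>\frac52=\gamma^*(\mathcal G_{\rm un}).$$

### 3.3 The worst-case tail for correlated equilibria

Correlation does not change the worst-case mean of $\rho$, but it changes the order of the tail. Put
$$\kappa:=\max_{y\ge1}\big[(1+y)^\beta-y^{q}\big]\ge1.$$

**Theorem 3.4.** *As $t\to\infty$, the supremum of $\mathbb P(\rho\ge t)$ over all correlated equilibria of weighted games is $(\kappa+o(1))/t$. The same holds for coarse correlated equilibria.*

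The proof is in Appendix A.7. For affine costs, the worst-case tail is thus asymptotically $1/t$ under correlation and $t^{-\Theta(t)}$ under independence.

## 4 Summary

For polynomial costs with non-negative coefficients, we have determined the leading term in the exponent of the worst-case tail of the random PoA over mixed Nash equilibria. The classical guarantees on the expected cost hold up to a factor $1+s$ with overwhelming probability once all cost shares are small, whatever the network. Correlated equilibria of weighted games have a worst-case tail of order $1/t$ instead.

Two questions remain open. We have no closed form for $\gamma^*(\mathcal G_{\rm w})$, and our analysis does not cover moderate deviations, where $s\to0$ together with $\delta$.

## A Detailed Proofs

### A.1 Stochastic inequalities

**Lemma A.1.** *Let $x>0$.*

*a) (Chernoff, see [8].) If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le m$, then $\mathbb P(Z\ge x)\le(em/x)^x$.*

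*b) ([10].) If $Z$ is a sum of independent variables with values in intervals $[0,c_i]$, then $\mathbb P(Z\ge\mathbb EZ+x)\le\exp(-2x^2/\sum_ic_i^2)$.*

*c) ([14]; see also [4, Theorem 6.19].) Let $F\ge0$ be a function of independent variables, and let $F_i\le F$ be functions that do not depend on the $i$-th variable. If $\sum_i(F-F_i)^2\le vF$ everywhere, then*
$$\mathbb P(F\ge\mathbb EF+x)\le\exp\Big(-\frac{x^2}{v\,(2\,\mathbb EF+x)}\Big).$$

### A.2 Localization for sums of random vectors

Here $\|\cdot\|$ is the $\ell_q$-norm on $\mathbb R^A$, and powers of vectors are taken coordinatewise.

**Lemma A.2.** *Let $X_i$, $i\in\mathcal U$, be independent random vectors in $[0,\infty)^A$ with finitely many values. Put $S_I=\sum_{i\in I}X_i$, $S=S_{\mathcal U}$ and $\mu=\mathbb E\|S\|^q$. Suppose that*
$$\mathbb E\big[\langle X_i,S^\beta\rangle\mid X_i\big]\le c_i,\qquad0<c_i\le\delta,\qquad\sum_ic_i\le1.\tag{A.1}$$
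*Then, for fixed $\lambda,\epsilon>0$,*
$$\mathbb P\Big(\|S\|^q\ge\mu+\max_{|H|\le\lambda k}\|S_H\|^q+\epsilon s\Big)\le\exp\big(-(\lambda-o(1))\,k\ln k\big).$$

**Proof.** We use the parameters
$$\sigma=s^{1/q},\quad h=\frac\sigma k,\quad L=(\ln k)^2,\quad u=(\ln k)^{-3q},\quad\theta=\frac{s}{kL},\quad r=\Big\lceil\frac{\lambda}{u^2}\Big\rceil+1.$$
Note that $uL^\beta\to0$, and that $h^q=\min\{\delta,1/k\}$ by (2.2). Summing (A.1) gives $\mu\le1=O(s)$.

**Step I: The sizes of the agents.** Put $\alpha_i=c_i^{1/q}$ and $\alpha(J)=\sum_{i\in J}\alpha_i$. Since $S\ge X_i$, condition (A.1) gives $\|X_i\|\le\alpha_i$. For a set $J$ of at most $xk$ agents, Hölder's inequality and (2.2) yield
$$\|S_J\|\le\alpha(J)\le\min\{|J|^{\beta/q},\,|J|\delta^{1/q}\}\le\max\{x^{\beta/q},x\}\,\sigma.\tag{A.2}$$

Call agent $i$ *small* if $\alpha_i<uh$, *big* if $\alpha_i>h/u$, and *medium* otherwise. For large $k$, there are at most $(uh)^{-q}\le k^{q+1}$ medium agents.

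If a big agent exists, then $\delta>h^q$. In that case $h^q=1/k$, and so $h^{-\beta}=\sigma$. Hence we always have
$$\sum_{i\text{ big}}\alpha_i\le(u/h)^\beta\sum_{i\text{ big}}c_i\le u^\beta\sigma=o(\sigma).\tag{A.3}$$

**Step II: Calm sets have a small cost.** Call a set $I$ of agents *calm* if $\langle X_i,S_I^\beta\rangle\le\theta$ for all $i\in I$. The empty set is calm, and subsets of calm sets are calm. Let $F$ be the maximum of $\|S_I\|^q$ over calm sets. Let $F_i$ be the same maximum over calm sets that avoid $i$. Then $F_i\le F$, the function $F_i$ does not depend on $X_i$, and $\mathbb EF\le\mu$.

Let $I$ attain $F$. For $i\notin I$ we have $F_i=F$. For $i\in I$, convexity gives
$$F-F_i\le\|S_I\|^q-\|S_{I\setminus\{i\}}\|^q\le q\,\langle X_i,S_I^\beta\rangle.$$
Since $\sum_{i\in I}\langle X_i,S_I^\beta\rangle=F$, we obtain $\sum_i(F-F_i)^2\le q^2\theta F$. By Lemma A.1c and $s\ge s_0$, the event
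$$F\le\mu+\epsilon s/2\tag{A.4}$$
fails with probability at most $\exp(-\Omega(s/\theta))=\exp(-\Omega(k\ln^2k))$.

**Step III: Few agents overlap a given small group.** Define the overlap
$$Y_{ij}:=\alpha_j^{-\beta}\langle X_i,X_j^\beta\rangle.$$
Hölder's inequality gives $0\le Y_{ij}\le\alpha_i$. Moreover, $SX_j^\beta\le X_jS^\beta$ coordinatewise, so (A.1) implies
$$\sum_i\mathbb E[Y_{ij}\mid X_j]\le\alpha_j^{-\beta}c_j=\alpha_j.\tag{A.5}$$

For a set $R$ of at most $r$ medium agents, let
$$Z_R:=\sum_{i\notin R}\min\Big\{1,\ \frac1{uh}\sum_{j\in R}Y_{ij}\Big\}.$$
Given $(X_j)_{j\in R}$, this is a sum of independent $[0,1]$-valued variables. By (A.5), its conditional mean is at most $r/u^2$, which is polylogarithmic in $k$. Lemma A.1a therefore gives
$$\mathbb P(Z_R\ge\lambda k-r)\le\exp\big(-(\lambda-o(1))k\ln k\big).$$
There are at most $(1+k^{q+1})^r=e^{o(k)}$ such sets $R$. So the event
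$$Z_R\le\lambda k-r\quad\text{for all sets $R$ of at most $r$ medium agents}\tag{A.6}$$
fails with probability at most $\exp(-(\lambda-o(1))k\ln k)$.

The rest of the proof is deterministic. We fix an outcome satisfying (A.4) and (A.6), and show for large $k$ that it lies outside the event of the lemma.

**Step IV: One set absorbs all substantial overlaps.** For a medium agent $j$, let $N_j=\{i\ne j:Y_{ij}>uh\}$. For a set $R$ of medium agents, let $N[R]=R\cup\bigcup_{j\in R}N_j$. By (A.6),
$$|N[R]|\le|R|+Z_R\le\lambda k\qquad\text{whenever }|R|\le r.$$

Start with $R=\emptyset$. As long as some medium agent $j$ has $|N_j\setminus N[R]|\ge u^2k$, add $j$ to $R$. This stops after fewer than $r$ steps, since $r$ steps would give $|N[R]|\ge ru^2k>\lambda k$. Let $H$ be the final set $N[R]$, so that $|H|\le\lambda k$. Let $Q$ be the set of agents that are neither big nor in $H$.

Consider any medium agent $j$. The agents $i\notin N_j\cup\{j\}$ contribute at most $uh\,Z_{\{j\}}\le\lambda u\sigma$ to $\sum_iY_{ij}$. At most $u^2k+1$ agents of $Q$ lie in $N_j\cup\{j\}$, and each of them contributes at most $h/u$. Thus
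$$\sum_{i\in Q}Y_{ij}=O(u\sigma).$$

For a non-empty set $J$ of medium agents, Jensen's inequality gives, coordinatewise,
$$S_J^\beta\le\alpha(J)^{\beta-1}\sum_{j\in J}\alpha_j(X_j/\alpha_j)^\beta.$$
Taking the inner product with $S_Q$, we conclude that
$$\langle S_Q,S_J^\beta\rangle=O\big(u\sigma\,\alpha(J)^\beta\big)\quad\text{for every set $J$ of medium agents.}\tag{A.7}$$

**Step V: Peeling.** Put $\Lambda:=\mu+\|S_H\|^q+\epsilon s$, which is $O(s)$ by (A.2). It suffices to show that $\|S\|^q<\Lambda$. Suppose not.

Start with $I=\mathcal U$. While $I$ is not calm, remove an agent $i$ with $\langle X_i,S_I^\beta\rangle>\theta$. Each removal lowers $\|S_I\|^q$ by more than $\theta$, because $y^q-(y-x)^q\ge xy^\beta$ for $0\le x\le y$.

Let $I$ now be the final calm set. Let $J$ consist of the last $\lceil\Lambda/\theta\rceil$ removed agents, or of all removed agents if there are fewer. In both cases,
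$$\|S_{I\cup J}\|^q\ge\Lambda\qquad\text{and}\qquad|J|=O(kL).\tag{A.8}$$

We have $S_{I\cup J}\le W+V+V'+V''$ coordinatewise, for the following four vectors.

- $W:=S_{I\cap Q}$. By (A.4), $\|W\|^q\le\mu+\epsilon s/2$.
- $V$ is the sum of the $X_i$ over the medium agents of $H$. Then $\|V\|\le\|S_H\|$. By (A.2) and (A.7), $\langle W,V^\beta\rangle=O(us)$.
- $V'$ is the sum over the medium agents of $J\cap Q$. By (A.2) and (A.7), $\|V'\|^q\le\langle S_Q,(V')^\beta\rangle=O(uL^\beta s)=o(s)$.
- $V''$ is the sum over all big agents and the small agents of $H\cup J$. By (A.3), $\|V''\|\le o(\sigma)+O(kL)\cdot uh=o(\sigma)$.

For $1\le l\le\beta$, Hölder's inequality gives
$$\langle W^l,V^{q-l}\rangle\le\langle W,V^\beta\rangle^{(q-l)/\beta}\,\big(\|W\|^q\big)^{(l-1)/\beta}=o(s).$$
The binomial theorem then yields $\|W+V\|^q\le\mu+\|S_H\|^q+\epsilon s/2+o(s)$.

Since $\|W+V\|=O(\sigma)$ and $\|V'+V''\|=o(\sigma)$, adding $V'+V''$ raises the $q$-th power of the norm by only $o(s)$. Hence $\|S_{I\cup J}\|^q\le\Lambda-\epsilon s/2+o(s)$. This contradicts (A.8) for large $k$. $\square$

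### A.3 Proof of Lemma 3.1

Write $C=\sum_{b=0}^\beta C^{(b)}$ with $C^{(b)}=\sum_a\eta_{a,b}f_a^{b+1}$, and put $s'=\epsilon s/q$. The event of the lemma implies that
$$C^{(\beta)}\ge\mathbb E\,C^{(\beta)}+\max_{|H|\le\lambda k}K_H+s'\qquad\text{or}\qquad C^{(b)}\ge\mathbb E\,C^{(b)}+s'\ \text{ for some }b<\beta.$$

For a degree $b\ge1$, define $X_{i,a}=\eta_{a,b}^{1/(b+1)}d_i\,\mathbf 1\{a\in P_i\}$. Then $C^{(b)}=\|S\|_{b+1}^{b+1}$ and $\langle X_i,S^b\rangle\le C_i$. By (2.1), condition (A.1) holds with $b$ in place of $\beta$.

*Case $b=\beta$.* Here $K_H=\|S_H\|^q$, so Lemma A.2 gives the required bound for the first event.

*Case $1\le b<\beta$.* Put $k_b=\max\{(s')^{1/b},(s'/\delta)^{1/(b+1)}\}$. Both $\beta/b$ and $q/(b+1)$ are at least $q/\beta$, so $k_b=\Omega(k^{q/\beta})$. Apply Lemma A.2 with degree $b$, excess $s'$ and both constants equal to $1/2$. By (A.2), every set $H$ of at most $k_b/2$ agents has $\|S_H\|_{b+1}^{b+1}\le s'/2$. Thus
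$$\mathbb P\big(C^{(b)}\ge\mathbb E\,C^{(b)}+s'\big)\le\exp\big(-\Omega(k^{q/\beta})\big).$$

*Case $b=0$.* Here $C^{(0)}$ is the sum of the independent variables $d_i\sum_{a\in P_i}\eta_{a,0}$, which lie in $[0,c_i]$ by (2.1). We have $\sum_ic_i^2\le\delta$, and $s^2/\delta\ge\min\{1,s_0\}\,k^2$ for $k\ge1$ by (2.2). Lemma A.1b bounds the probability by $\exp(-\Omega(k^2))$.

The last two bounds are negligible compared with $\exp(-\lambda k\ln k)$. $\square$

### A.4 Proof of Lemma 3.2

Take $m$ disjoint copies of $\Gamma_0$ and a single copy of the new resources $B$. Multiply the cost functions of $B$ by $1-\epsilon$. Give every copy of each $i\in H$ the additional strategy $B_i$.

In $\Pi_m$, each such agent plays its new strategy with probability $\nu/m$ and otherwise follows $\Pi_0$. All other agents follow $\Pi_0$. The constant $\nu\in(0,1/2]$ is chosen next.

Let $D=1+\max_id_i/\min_id_i$. Suppose that a copy of $i$ plays $B_i$ and that $Z$ other agents play their new strategies. Then every load in $B_i$ is at most $d_iD^Z$. So the expected cost of $B_i$ to this agent is at most
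$$(1-\epsilon)\,c_i\,\mathbb E\,D^{\beta Z}\le(1-\epsilon)\,c_i\exp\big(\nu|H|(D^\beta-1)\big).$$
We fix $\nu$, independently of $m$, so that this is less than $c_i$.

Now consider an old strategy $p$ of any agent $i$, with expected cost $e_{i,p}$ against $\Pi_0$. Agents who leave for $B$ only lower the old loads. With probability at least $1-|H|\nu/m$, no other agent of the same copy leaves. Hence the expected cost of $p$ against $\Pi_m$ lies between $(1-|H|\nu/m)\,e_{i,p}$ and $e_{i,p}$.

To each strategy of each agent, we add a private resource that makes up the difference, omitting it if the difference is zero. That is, we raise the expected cost of every old strategy to exactly $e_{i,p}$, and that of every new strategy to exactly $c_i$. This defines $\Gamma_m$. Since $\Pi_0$ is a mixed NE, so is $\Pi_m$, and a) holds.

The private resource of an old strategy costs its user $O(1/m)$. Playing an optimum of $\Gamma_0$ in every copy therefore proves b).

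For c), consider the event that, for each $i\in H$, exactly $n$ copies of $i$ play the new strategy. Its probability is
$$\Big[\binom mn\Big(\frac\nu m\Big)^n\Big(1-\frac\nu m\Big)^{m-n}\Big]^{|H|}\ge\Big[\Big(\frac\nu n\Big)^n(1-\nu)\Big]^{|H|}\ge\Big(\frac{\nu}{2n}\Big)^{n|H|}.$$
On this event, the resources of $B$ have total cost $(1-\epsilon)Kn^q$. Moreover, no agent leaves in at least $m-n|H|$ copies of $\Gamma_0$. If $\Pi_0$ is pure, each of these copies costs at least $C_0$. $\square$

### A.5 Proof of the lower bounds in Theorems 3.1 and 3.2

Fix a game $\Gamma_0$ with a pure NE of total cost $C_0$, scaled so that $\max_ic_i=1$. Let $H$ be a non-empty set of agents with equal demands and $c_i=1$. They form a pile-up of cost $K=|H|^q$ on a single resource. Assume that
$$H\text{ contains all agents}\qquad\text{or}\qquad\delta k\to0.\tag{A.9}$$

Fix $\xi>0$ and apply Lemma 3.2 with
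$$n=\Big\lceil\frac{(1+\xi)k}{|H|}\Big\rceil,\qquad m=\Big\lceil\frac{(1+\xi)k^q}{s\,C_0}\Big\rceil.$$
By (2.2), $k^q/s=\max\{k,1/\delta\}$. Hence $m\to\infty$, and the maximum share $1/(mC_0)$ is at most $\delta$. Either alternative in (A.9) gives $n\le m$ eventually; in the first one, $C_0=|H|$.

We have $s\,mC_0\sim(1+\xi)k^q$ and $n|H|C_0=o(k^q)$. Choose $\epsilon$ small in terms of $\xi$. Then, for large $k$, with probability at least $\exp(-(1+\xi+o(1))k\ln k)$,
$$C\ge mC_0\Big[1+\big((1-\epsilon)(1+\xi)^\beta-o(1)\big)s\Big]\ge mC_0\big[1+(1+\xi/2)s\big].\tag{A.10}$$

**Theorem 3.1.** Let $\Gamma_0$ consist of one agent and one arc. Then $\Gamma_m$ is an unweighted network game. Each agent reaches a common destination either on its own direct arc, or on its own access arc followed by one shared arc. Since $\mathbb E\,C=mC_0$ and $\xi$ is arbitrary, (A.10) proves the lower bound.

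**Theorem 3.2.** By Lemma 2.1, we can choose $\Gamma_0\in\mathcal G$ and a pure NE with $C_0\ge(1-\epsilon)\gamma(\mathcal G)\,C^*(\Gamma_0)$. For $\mathcal G_{\rm w}$ we have assumed that $\delta k\to0$, and we let $H$ consist of one agent of maximum cost.

For $\mathcal G_{\rm un}$, we first equalize the individual costs. Index the agents by $\mathbb Z_N$ and take $N$ disjoint copies of the resources. A strategy of agent $i$ now consists of a strategy of the original agent $i+j$ in copy $j$, for every $j\in\mathbb Z_N$. Playing the given NE in every copy is a pure NE. It has the same ratio to the optimum, and all agents have the same cost. So we may let $H$ contain all agents.

In both cases (A.9) holds and $\Gamma_m\in\mathcal G$. By Lemma 3.2b, the event (A.10) implies for large $k$ that
$$\rho\ge(1-2\epsilon)\,\gamma(\mathcal G)\big[1+(1+\xi/2)s\big].$$
This is at least $(1+s)\gamma(\mathcal G)$ if $\epsilon$ was chosen small in terms of $\xi$ and $s_0$. Since $\xi$ is arbitrary, the lower bound follows. $\square$

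### A.6 Proof of Theorem 3.3

Write $\gamma=\gamma(\mathcal G)$ and $\gamma^*=\gamma^*(\mathcal G)$. By (3.1), $\gamma^*\le\gamma$. The equalized unweighted games of Appendix A.5 have pile-ups with $K/|H|^\beta=|H|=C_0$. Hence $\gamma^*(\mathcal G_{\rm un})=\gamma(\mathcal G_{\rm un})$. The remaining inequality between the constants follows from $\mathcal G_{\rm un}\subseteq\mathcal G_{\rm w}$.

Now fix $\epsilon\in(0,1/3)$.

**Upper bound.** Scale the costs so that $C^*=1/\gamma$. Then $\mathbb E\,C\le1$, and $\rho\ge t$ means $C\ge s:=t/\gamma$. Take $\delta=1$, so that $k=s^{1/\beta}$ for large $t$. Define $\lambda$ by $\lambda^\beta=(1-2\epsilon)\gamma/\gamma^*$.

By (3.2), every set $H$ with $|H|\le\lambda k$ satisfies $K_H\le\gamma^*C^*|H|^\beta\le(1-2\epsilon)s$. Once $\epsilon s\ge1$, the event $\rho\ge t$ is therefore contained in the event of Lemma 3.1. The exponent in that lemma satisfies
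$$\lambda k\ln k\sim\Big(\frac{(1-2\epsilon)\,t}{\gamma^*}\Big)^{1/\beta}\frac{\ln t}{\beta}.$$

**Lower bound.** Choose $\Gamma_0\in\mathcal G$ and a pile-up with $K\ge(1-\epsilon)\gamma^*|H|^\beta C^*(\Gamma_0)$. Apply Lemma 3.2 with
$$n=m=\Big\lceil\frac1{|H|}\Big(\frac{t}{(1-3\epsilon)\gamma^*}\Big)^{1/\beta}\Big\rceil.$$
For large $t$, we obtain $\rho\ge\big((1-\epsilon)^2-o(1)\big)\gamma^*(m|H|)^\beta\ge t$ with probability at least
$$(Mm)^{-m|H|}=\exp\Big(-(1+o(1))\Big(\frac{t}{(1-3\epsilon)\gamma^*}\Big)^{1/\beta}\frac{\ln t}\beta\Big).$$
Letting $\epsilon\to0$ in both bounds completes the proof. $\square$

### A.7 Proof of Theorem 3.4

**Upper bound for coarse correlated equilibria.** The function
$$\psi(z):=(1+z^{1/q})^\beta=\sum_{l=0}^\beta\binom\beta l z^{l/q}$$
is increasing and concave on $[0,\infty)$. Moreover, $(1+z^{1/(b+1)})^b\le\psi(z)$ for $0\le b\le\beta$, because the left side is non-decreasing in $b$. This is clear for $z\le1$. For $z\ge1$, write the left side as $z^{b/(b+1)}(1+z^{-1/(b+1)})^b$.

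Let $f^*$ be the load vector of an optimal profile. No agent gains by committing to its strategy in that profile, so
$$\mathbb E\,C\le\mathbb E\sum_{a,b}\eta_{a,b}\,f_a^*\,(f_a+f_a^*)^b.$$
For $f_a^*>0$, put $w_{a,b}=\eta_{a,b}(f_a^*)^{b+1}$ and $z_{a,b}=(f_a/f_a^*)^{b+1}$. The corresponding summand is at most $w_{a,b}\,\psi(z_{a,b})$. Since $\sum w_{a,b}=C^*$ and $\sum w_{a,b}z_{a,b}\le C$, Jensen's inequality bounds the sum by $C^*\psi(\rho)$. Hence $\mathbb E[\rho-\psi(\rho)]\le0$.

The function $z-\psi(z)$ is at least $-\kappa$ on $[1,\infty)$. It is convex, negative at $0$ and zero at $\Phi^q$, and so it increases beyond $\Phi^q$. For $t\ge\Phi^q$, Markov's inequality applied to $\kappa+\rho-\psi(\rho)\ge0$ gives
$$\mathbb P(\rho\ge t)\le\frac{\kappa}{\kappa+t-\psi(t)}=\frac{\kappa+o(1)}{t}.$$

**Lower bound for correlated equilibria.** Let $y\ge1$ attain $\kappa$, and let $n$ be the least positive integer with $n^\beta y^q>t$. For a large integer $N$, we build the following game.

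- Each level $l=0,\dots,N$ has $n$ resources with cost function $y^{-ql}x^\beta$. On level $N$, this function is multiplied by $(1+y)^\beta$.
- Each level $l=1,\dots,N$ has $n$ agents with demand $y^l$. Each of them may use any single resource of level $l-1$ or $l$.

Matching all agents to resources of their own level shows that $C^*\le n\,(N-1+(1+y)^\beta)$.

Put $\pi=\kappa/(\kappa+n^\beta y^q-1)$. With probability $1-\pi$, the system is in the *matched state*: for every $l$, the agents of level $l$ are matched uniformly at random to the resources of level $l-1$. With probability $\pi$, it is in the *crowded state*: for every $l$, all agents of level $l$ use one uniformly random resource of level $l-1$.

An agent's strategy is uniform in both states, and so it reveals nothing about the state. Following it costs $y^q$ in the matched state and $n^\beta y^q$ in the crowded state.

In the matched state, a deviation costs $(1+y)^\beta$ on the agent's own level and $2^\beta y^q\ge(1+y)^\beta$ on the level below. In the crowded state, every deviation costs at least $1$. Our choice of $\pi$ gives
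$$(1-\pi)\,y^q+\pi\,n^\beta y^q=(1-\pi)(1+y)^\beta+\pi,$$
so the distribution is a correlated equilibrium.

In the crowded state, $\rho\ge n^\beta y^q\,N/(N-1+(1+y)^\beta)$, which is at least $t$ for large $N$. Since $n^\beta y^q\sim t$, we obtain $\mathbb P(\rho\ge t)\ge\pi=(\kappa+o(1))/t$. $\square$
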